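\documentclass[10pt,conference]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigbox}{\mathop{\boxplus}}

\begin{document}
\title{Min-Sum Decoding of LDPC Codes Achieves Capacity on the BSC and,
with Quantized Inputs, on Every BMS Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The min-sum (MS) decoder is the usual low-complexity substitute for belief
propagation. Optimized LDPC ensembles remain a noticeable distance from the
Shannon limit under MS decoding, and Bhattad, Rathi and Urbanke asked whether
this loss is inherent in the MS rule.

We show that the rule itself imposes no loss of rate. For every rate below the
capacity of the binary symmetric channel (BSC), there are parity-check matrices
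with bounded row and column weights and at least this design rate on which the
unmodified MS decoder has exponentially small block error probability after
$3\ln n+O(1)$ iterations. No bit is punctured. The same holds on the
binary-input AWGN channel if its output passes through a fine enough uniform
quantizer, and on every binary-input memoryless symmetric (BMS) channel if the
quantizer is slightly randomized. On the BSC the matrices can also be given an
arbitrarily small linear programming decoding threshold.

The graphs have short cycles, nodes of degree one, and very large constant
degrees. The result therefore does not apply to the standard irregular
ensembles. We end with the questions that it leaves open.
\end{abstract}

\section{Introduction}
The min-sum (MS) decoder replaces the check node rule of belief propagation (BP)
by a product of signs and a minimum of magnitudes \cite{Wiberg}. It needs only
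additions and comparisons, and it pays for this simplicity in performance. Its
thresholds were computed by density evolution in \cite{Ana}. In \cite{Chen},
part of the loss was recovered by scaling or offsetting the check node output.

In \cite{BRU}, Bhattad, Rathi and Urbanke optimized irregular degree
distributions for the MS decoder. On the AWGN channel their best codes were
$1$\,dB from capacity at rate $0.3$ and $0.4$\,dB at rate $0.9$. They asked
whether the gap comes from the code design or from an inherent sub-optimality of
MS, in which case one would want an information-theoretic explanation. For polar
codes, it was shown in \cite{CTS} that the MS approximation in successive
cancellation decoding can indeed keep the rate strictly below capacity. Under BP,
capacity is achieved by spatially coupled LDPC ensembles \cite{KRU} and, by a
recent theorem of Mergen, by uncoupled ones (see \cite{KU}). On the erasure
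channel MS and BP coincide. We know of no other channel on which LDPC codes have
been shown to achieve capacity under MS decoding.

Is there a limit below capacity which the MS decoder cannot pass on any sparse
graph? We show that there is none on the binary symmetric channel (BSC). There is
also none on any binary-input memoryless symmetric (BMS) channel, provided that
the log-likelihood ratios (LLRs) are finely quantized before decoding, with a
little randomization for general channels. The decoder is the plain one, with
flooding schedule and with no scaling, offset, damping or saturation. All bits
are transmitted, and the number of checks is small enough that even the design
rate approaches capacity.

The graphs are not locally tree-like, and their degrees are bounded but far too
large for practice. We make no claim about the standard irregular ensembles of
\cite{BRU}. What follows for them is that a converse on the BSC must use a
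property of the graph beyond sparsity, such as the absence of short cycles.

The proof turns a weakness of the MS rule into a tool. A check that receives two
zeros sends only zeros, and sums of integer channel values vanish with positive
probability. We use this to switch checks on and off at prescribed iterations, at
a negligible cost in rate. With such switches, the MS iterations run a
Metropolis-type chain that finds the best codeword of a short inner code. An
expander code then removes the remaining errors.

Several ingredients are classical. The code is concatenated \cite{Forney}, with a
high-rate precode as in Raptor codes \cite{Raptor}. Decoding as a ground state
search goes back to \cite{Sourlas}, and the chain to \cite{Metropolis}. Wiring a
computation into a network with a fixed symmetric update rule is familiar from
Hopfield nets \cite{Orponen}. Expansion was used to finish iterative decoding in
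\cite{SS,BM}. The new steps are the switching of checks by channel noise alone
and the realization of the chain by MS messages.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:rates} states
the result. Section~\ref{sec:switch} develops the switches and
Section~\ref{sec:code} builds the code. In Section~\ref{sec:res} we complete the
proof and compare with linear programming (LP) decoding.
Section~\ref{sec:concl} concludes. The expander argument is in the Appendix.

\section{Definitions and Preliminaries}
\label{sec:prelim}
A Tanner graph with $n$ variables and $n_c$ checks has design rate $1-n_c/n$,
which is a lower bound on the rate of its code. Each variable $v$ is sent over a
BMS channel, and the decoder receives a \emph{label} $L_v$, namely the LLR or a
quantized version of it. Put
\[
x\boxplus y=\sgn(x)\sgn(y)\min(|x|,|y|).
\]
The MS decoder starts from $\mu^0_{a\to v}=0$. In iteration $t\ge1$ it computes
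\[
\mu^t_{v\to a}=L_v+\sum_{a'\ni v,\,a'\ne a}\mu^{t-1}_{a'\to v},\qquad
\mu^t_{a\to v}=\bigbox_{v'\in a\setminus v}\mu^t_{v'\to a}.
\]
It decides by the sign of the \emph{posterior}
$\Lambda^t_v=L_v+\sum_{a\ni v}\mu^t_{a\to v}$, and a zero counts as an error. A
check of degree one sends $+\infty$. The value $-\infty$ never occurs. A check is
\emph{silent} in an iteration if it sends only zeros. In particular, a check with
two zero inputs is silent.

The labels are always symmetric: their law under input $1$ is the mirror image of
their law under input $0$. We may therefore assume that the all-zero codeword is
sent \cite{MCT}. The labels are then independent copies of a random variable $L$.
We call $L$ \emph{admissible} if its values are odd integers, $|L|\le M$ for some
integer $M$, and both $L=1$ and $L=-1$ have positive probability. Its generalized
mutual information \cite{KS} is
\[
I(L)=\sup_{\gamma>0}\left(1-\E\log_2(1+e^{-\gamma L})\right).
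\]
If $I(L)>0$, then $\E L>0$ by Jensen's inequality. A \emph{fair sign} is uniform
on $\{\pm1\}$.

\begin{lemma}\label{lem:basic}
Let $L$ be admissible with $\E L>0$. There are $\rho<1$ and $c>0$ such that the
following hold for all large $N$.
\begin{enumerate}
\item[(a)] The $\boxplus$ of $N$ labels is within total variation distance
$2\rho^N$ of a fair sign.
\item[(b)] If $x\equiv N \pmod 2$ and $|x|\le2M\sqrt N$, then a sum of $N$
independent fair signs equals $x$ with probability at least $c/\sqrt N$.
\item[(c)] A sum of $N$ labels is positive with probability at least $1-e^{-cN}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For (a) take $\rho=\max(\Pr(|L|>1),|\E\sgn L|)$. Part (b) follows from Stirling's
formula and (c) from Hoeffding's inequality.
\end{IEEEproof}

\section{Rates Achievable by the MS Decoder}
\label{sec:rates}
We first state the result in terms of the labels.

\begin{theorem}\label{thm:main}
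Let $L$ be admissible and let $0<R<I(L)$. There are constants $D$ and $c_0>0$ and
a sequence of Tanner graphs of lengths $n\to\infty$ with the following
properties. The design rate is at least $R$ and all degrees are at most $D$. With
probability at least $1-e^{-c_0n}$, the MS decoder decides all $n$ bits correctly
in every iteration $t\ge3\ln n+D$.
\end{theorem}

\begin{corollary}\label{cor:cap}
The conclusion of Theorem~\ref{thm:main} holds for every rate $R$ below the
channel capacity $C$ in each of the following cases:
\begin{enumerate}
\item[(a)] the BSC with crossover probability $0<p<1/2$, with the exact LLRs as
labels;
\item[(b)] the binary-input AWGN channel, with a finite uniform quantizer
depending on $R$;
\item[(c)] any BMS channel, with a finite randomized quantizer depending on $R$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The MS decisions do not change when all labels are multiplied by a positive
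constant. In (a) we may thus take $L=\pm1$, and $\gamma=\ln\frac{1-p}{p}$ gives
$I(L)\ge C$.

For (b) and (c) let $\lambda$ be the LLR, so that
$\E\log_2(1+e^{-\lambda})=1-C$ and $\E e^{-\lambda}\le1$. Let $L$ be the odd
integer in $[-M,M]$ nearest to $\lambda/\Delta$, with ties broken by a fair coin.
As $\Delta\to0$ and $M\Delta\to\infty$, dominated convergence gives
$\E\log_2(1+e^{-\Delta L})\to1-C$. On the AWGN channel ties have probability zero
and $L$ is admissible. On a general channel, replace $L$ by a fair sign with
probability $\Delta$. This makes $L$ admissible and does not change the limit.
\end{IEEEproof}

From now on $L$ is a fixed admissible label with $I(L)>0$. All constants may
depend on its law.

\section{Switching Checks On and Off}
\label{sec:switch}
In a \emph{timed graph}, each check $a$ has a \emph{start time} $t_a\ge3$. The
\emph{timed decoder} forces $a$ to be silent before iteration $t_a$ and is
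otherwise the MS decoder. A \emph{leaf of} a variable $y$ is a new variable
joined to $y$ by a new check of degree two.

\subsection{Switching On}
The ordinary MS decoder can imitate the timed one. Private delay elements for
each check would cost too much rate, so they have to be shared. The difficulty is
that checks which share a variable disturb each other through it, unless they are
already silent. We therefore silence them once by a separate device.

\begin{lemma}\label{lem:on}
For every $T^*$ and $\eta>0$ there is a constant $D^*$ with the following
property. Any timed graph with $n_c$ checks and start times at most $T^*$ can be
extended by at most $\eta n_c+D^*$ new nodes of degree at most $D^*$. Each old
check gains at most $D^*$ new variables, and the old variables gain no edges.
Under ordinary MS decoding of the extended graph:
\begin{enumerate}
\item[(a)] The new variables in an old check $a$ send it $+\infty$ from iteration
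$t_a$ on. All new variables have posterior $+\infty$ from iteration $T^*$ on.
\item[(b)] With probability at least $1-\eta$, a given old check $a$ is
\emph{punctual}, meaning that it is silent in iterations $2,\dots,t_a-1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A \emph{$t$-tail} on a variable $y_0$ consists of new variables
$y_1,\dots,y_{t-2}$, checks $\{y_{j-1},y_j\}$, and the check $\{y_{t-2}\}$.
Consider the messages that $y_0$ sends to its other checks in iteration $t'$. Its
label and its tail together contribute
\begin{equation}\label{eq:tail}
L_{y_0}+\dots+L_{y_{t'-1}}\quad\text{if }t'<t,
\end{equation}
and they contribute $+\infty$ if $t'\ge t$. This holds whatever the rest of the
graph does, since the tail is a tree.

\emph{Keeping checks silent.} Split the old checks with each start time $t$ into
groups of size $N'$, with at most one smaller group. For each group create $2q'$
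variables, insert each of them in every check of the group, and give each a
$t$-tail. Give $q'$ of them one leaf as well.

Suppose that the whole group is silent in iteration $t'-1$, where $3\le t'<t$. In
iteration $t'$ these variables then send the sums \eqref{eq:tail}, with one more
label if there is a leaf. Of these independent sums, $q'$ have an even number of
terms. Each of those vanishes with probability at least
$(\Pr(L=1)\Pr(L=-1))^{T^*}$. If two vanish, the group is silent in iteration
$t'$. Choose $q'$ so that this happens for all such $t'$ with probability at
least $1-\eta/2$. Then choose $N'$ so that a full group costs at most $\eta/2$
new nodes per check.

\emph{Silencing checks in iteration $2$.} Let $N$ be odd and
$q=\lceil N^{2/3}\rceil$. Arrange the old checks as the points of disjoint grids
$\{1,\dots,N\}^q$, completing the last grid with new, initially empty checks. For
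each axis-parallel line create a variable, insert it in the $N$ checks of that
line, and give it a $3$-tail. This costs $4q/N$ nodes per check.

Fix a check $a$, and let $z_1,\dots,z_q$ be the variables of the lines through
it. In iteration $2$, the variable $z_i$ sends to $a$ the sum of two labels and
of the $N-1$ messages $\mu^1_{a'\to z_i}$ from the other checks $a'$ on its line.
Each such $a'$ lies on $q-1$ further lines. These lines meet the union of the
lines through $a$ only in $a'$. Condition on all labels except those of the
variables of these further lines. In iteration $1$ all inputs of $a'$ are nonzero
integers. By Lemma~\ref{lem:basic}(a), the $q(N-1)$ messages $\mu^1_{a'\to z_i}$
are therefore jointly within total variation distance $2qN\rho^{q-1}$ of
independent fair signs.

For independent fair signs, the $q$ messages to $a$ are independent, and each
vanishes with probability at least $c/\sqrt N$ by Lemma~\ref{lem:basic}(b). Since
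$q/\sqrt N\to\infty$, the check $a$ is silent in iteration $2$ with probability
tending to one as $N\to\infty$, uniformly in the graph. Choose $N$ so that this
probability is at least $1-\eta/(2N')$ and $4q/N\le\eta/2$. A union bound over
the group of $a$ gives (b). The tails give (a).
\end{IEEEproof}

No check is silent in iteration $1$. This does no harm, because a variable uses
only the check messages of the preceding iteration. From iteration $2$ on, a
punctual check acts on its old variables by the rule of the timed decoder.

\subsection{Switching Off}
Only a small fraction of our checks has to be switched off again, so here we can
afford private nodes. Fix a large integer $b$ and a time $T^*$. To \emph{release}
a variable is to give it a check of degree one with start time $T^*$.

A \emph{pulse} at time $t$ on a set $V$ of variables, where $4\le t<T^*$, is a
check with start time $t$. It contains $V$ and the following new variables.
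\begin{itemize}
\item One \emph{limiter}, which has $b$ leaves.
\item $b^2$ \emph{switches}. Each has $b$ leaves and lies in $b^2+1$
\emph{noise checks}. A noise check has start time $t$ and contains, besides its
switch, $b$ new variables of its own.
\end{itemize}
The checks that attach leaves have start time $3$. All these new variables are
released, except the limiter and its leaves.

\begin{lemma}\label{lem:off}
There is $c'>0$ such that, for large $b$, the following holds for the timed
decoder on an event of probability at least $1-e^{-c'b}$ that depends only on the
labels of the new variables. In iteration $t$ the limiter and the switches send
positive integers to the pulse. In all other iterations up to $T^*$ the pulse is
silent.

Moreover, for all labels and in all iterations, the messages from the pulse to
$V$ have magnitude at most $(b+1)M$. This remains true after the extension of
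Lemma~\ref{lem:on}.
\end{lemma}
\begin{IEEEproof}
In iteration $t$ the limiter and each switch send a sum of $b+1$ labels. By
Lemma~\ref{lem:basic}(c), all these sums are positive except with probability
$(b^2+1)e^{-cb}$.

In iterations $t+1,\dots,T^*$ a switch sends the same sum plus the outputs of its
$b^2+1$ noise checks, and these outputs do not change. By
Lemma~\ref{lem:basic}(a), the outputs of all noise checks are jointly within
distance $2b^2(b^2+1)\rho^b$ of independent fair signs. Since
$b+1\equiv b^2+1\pmod2$, Lemma~\ref{lem:basic}(b) shows that for fair signs the
$b^2$ switches send zero independently, each with probability at least $c/(2b)$.
Two of them do so, except with probability exponentially small in $b$.

Finally, each other check of the limiter contains a variable of degree one, and
so sends the limiter at most $M$ in magnitude. The message from the limiter to
the pulse is therefore bounded by $(b+1)M$.
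\end{IEEEproof}

We call the pulse \emph{sound} when the event in Lemma~\ref{lem:off} occurs.

\section{Code Construction}
\label{sec:code}
\subsection{The Inner Code}
The inner code is systematic, with $k$ information bits and $m$ parity bits.
Parity bit $a$ is the sum of the information bits in a set $E_a$ of \emph{odd}
size. Write $L_i$ and $L'_a$ for the labels of the two kinds of bits, and $d_i$
for the number of sets $E_a$ containing $i$. For $s\in\{\pm1\}^k$ define
\begin{align*}
F(s)&=\sum_iL_is_i+\sum_aL'_a\prod_{j\in E_a}s_j,\\
h_i(s)&=L_i+\sum_{a:\,i\in E_a}L'_a\prod_{j\in E_a\setminus i}s_j.
\end{align*}
Thus $F(s)$ is the correlation of the labels with the codeword given by $s$, and
flipping $s_i$ lowers $F$ by $2s_ih_i(s)$. Put $H=(m+1)M$. Then
\begin{equation}\label{eq:h}
|h_i(s)|\le H,\quad h_i(s)\equiv d_i+1\ (\mathrm{mod}\ 2),\quad h_i(-s)=h_i(s).
\end{equation}

A \emph{schedule} is a sequence $(i_p,\theta_p)$, $1\le p\le\tau$, of positions
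and integers with $|\theta_p|\le H+1$ and $\theta_p\equiv d_{i_p}\pmod2$. Its
\emph{search} starts from $s_i=\sgn L_i$. In round $p$ it tosses a fair coin. On
tails it does nothing, and on heads it sets
\begin{equation}\label{eq:update}
s_i\leftarrow\sgn\bigl(h_i(s)+\theta_ps_i\bigr),\qquad i=i_p.
\end{equation}
The argument of the sign is odd, and hence never zero.

\begin{lemma}\label{lem:inner}
For every $0<R_0<I(L)$, $\delta>0$ and $d_0$, there are an inner code of rate at
least $R_0$ with all $|E_a|\ge d_0$ and a schedule whose search ends in
$\mathbf1=(1,\dots,1)$ with probability at least $1-\delta$.
\end{lemma}
\begin{IEEEproof}
Let $k+m\to\infty$ with $k=\lceil R_0(k+m)\rceil$, and choose the $E_a$
independently and uniformly among the sets of odd size. With probability tending
to one, all have size at least $d_0$.

The state $\mathbf1$ is the unique maximizer of $F$ unless the labels have a
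nonpositive sum on the support of some nonzero codeword. The number of binary
words with nonpositive label sum is at most $\prod_v(1+e^{-\gamma L_v})$, where
$v$ runs over all $k+m$ bits. For a suitable $\gamma$, the law of large numbers
shows that this product is $o(2^m)$ in probability. A word other than the
all-zero and all-one words is a codeword with probability at most $2^{-m}$. The
all-one word has positive label sum with probability tending to one. We can thus
fix a code with all $|E_a|\ge d_0$ for which $\mathbf1$ is the unique maximizer
with probability at least $1-\delta/2$.

Now draw the entries of the schedule independently. Let $i$ be uniform. Let $X$
satisfy $\Pr(X>x)=e^{-\beta(x+H)}$ for $x\ge-H$, and let $-\theta$ be the integer
of the parity of $d_i$ nearest to $\min(X,H+\frac12)$. By \eqref{eq:h}, the
update \eqref{eq:update} almost surely flips $s_i$ exactly when $X>s_ih_i(s)$.
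Given the labels, the search is then a Markov chain that flips $s_i$ with
probability
\[
\frac1{2k}\,e^{-\beta(s_ih_i(s)+H)}.
\]
This chain is irreducible, aperiodic, and reversible with respect to
$\pi(s)\propto e^{\beta F(s)}$.

If $\mathbf1$ is the unique maximizer, then
$\pi(\mathbf1)\ge1-2^ke^{-\beta}\ge1-\delta/4$ for large $\beta$. There are
finitely many label vectors. Hence for some $\tau$ the law after $\tau$ rounds is
within distance $\delta/4$ of $\pi$ for all of them. The failure probability,
averaged over schedules, is at most $\delta$, and some schedule does at least as
well as the average.
\end{IEEEproof}

\subsection{Cells}
We now let the timed decoder run this search on many inner codewords at once. Fix
an integer $K\ge3H$ and an even integer $w$. Put $T=4\tau+7$, and let $T^*>T$. A
\emph{coin} is a set of $b$ new released variables, and its \emph{value} is the
$\boxplus$ of their labels. A \emph{cell} is the following timed graph.
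\begin{itemize}
\item There are $w$ copies of the inner code, called \emph{blocks}. Each parity
bit lies in one \emph{inner check}, together with its set $E_a$. Inner checks
have start time $4$. Let $S$ be the set of all $kw$ information bits, and let
$S_i$ consist of the $w$ bits in position $i$.
\item There are coins $Z_0,Z_1$ and $Z'_1,\dots,Z'_\tau$.
\item For each $t=4,\dots,T$ there are $K$ \emph{holding pulses} at time $t$ on
$S\cup Z_{t\bmod2}$.
\item For each $p=1,\dots,\tau$ there are $K-\theta_p$ \emph{update pulses} at
time $4p+3$ on $S_{i_p}\cup Z'_p$.
\end{itemize}
The number of nodes outside the blocks does not depend on $w$. This is why the
pulses will cost almost no rate.

\begin{lemma}\label{lem:cell}
Suppose that all pulses of a cell are sound and that the coins have values
$\zeta_0,\zeta_1,\zeta'_1,\dots,\zeta'_\tau\in\{\pm1\}$. Then, under the timed
decoder, the information bits of each block satisfy
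\begin{equation}\label{eq:end}
\Lambda^T_i=h_i(s)+Ks_i,
\end{equation}
where $s$ is the final state of the search on that block, run with heads in round
$p$ exactly when $\xi_p=-1$. Here $\xi_p$ is $\zeta'_p$ times a sign determined
by the labels of the blocks and by
$\zeta_0,\zeta_1,\zeta'_1,\dots,\zeta'_{p-1}$.
\end{lemma}
\begin{IEEEproof}
Round $p$ consists of iterations $4p,\dots,4p+3$. Assume that all posteriors on
$S$ are nonzero integers before the round, and let $s$ be their signs. For $p=1$
this holds with $s_j=\sgn L_j$. Put $\chi=\prod_{j\in S}s_j$.

A pulse is silent just before its time, so the messages it receives from its set
are the current posteriors. No pulse on its coin was active in the preceding
iteration, so the coin variables send their labels. If the current posteriors on
$S$ are nonzero with signs $\sigma$, a holding pulse at time $t$ therefore sends
to $j\in S$ exactly
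\[
\zeta_{t\bmod2}\,\Bigl(\prod_{j'\in S}\sigma_{j'}\Bigr)\sigma_j.
\]
Each inner check sends at most $M$ in magnitude to $j$, because its parity bit
has degree one. The label and the inner checks together contribute at most $H$,
so the $K$ holding pulses determine the new signs.

Since $|S|$ is even, a global sign change preserves $\chi$. After the first three
iterations of the round, the signs are thus
\[
\sigma=(\zeta_0\chi)(\zeta_1\chi)(\zeta_0\chi)\,s=\zeta_1\chi\,s.
\]
In the fourth iteration, bit $j$ sends to its inner checks messages of sign
$\sigma_j$ and magnitude at least $K-H\ge M$. The minimum at each inner check is
then attained by the parity bit. Hence the label and the inner checks contribute
$h_j(\sigma)$ to $\Lambda_j$, evaluated in the block of $j$. By \eqref{eq:h} this
equals $h_j(s)$.

In the same iteration the holding pulses contribute
$K\zeta_1\chi\sigma_j=Ks_j$. Each update pulse sends $\xi_ps_j$ to
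$j\in S_{i_p}$, where
$\xi_p=\zeta'_p\zeta_1\chi\prod_{j'\in S_{i_p}}\sigma_{j'}$. Altogether,
\[
\Lambda^{4p+3}_j=h_j(s)+s_j\cdot
\begin{cases}
K,&j\notin S_{i_p},\\
2K-\theta_p,&j\in S_{i_p},\ \xi_p=1,\\
\theta_p,&j\in S_{i_p},\ \xi_p=-1.
\end{cases}
\]
In the first two cases the sign is $s_j$. The third case is \eqref{eq:update}.
All posteriors on $S$ are again nonzero, which completes the induction. Round
$\tau+1$ has no update pulses, ends in iteration $T$, and gives \eqref{eq:end}.
\end{IEEEproof}

If the coin values were independent fair signs, the $\xi_p$ would be independent
fair signs, independent of the labels of the blocks. By
Lemma~\ref{lem:basic}(a), using the actual coins increases the probability that
a given block ends with $s\ne\mathbf1$ by at most $2(\tau+2)\rho^b$.

\subsection{The Outer Code}
The outer code is placed on the information bits of all cells. From its point of
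view, the label of a bit plus the messages from its cell form an input that
varies with time. We therefore consider the MS recursion started at step $0$ from
arbitrary variable-to-check messages, with the label of bit $i$ replaced at step
$t\ge1$ by an arbitrary real \emph{input}. The next lemma is deterministic and is
proved in the Appendix.

\begin{lemma}\label{lem:outer}
For every large $\ell$ there are an integer $J\ge1$ and $\delta>0$ such that, for
every multiple $n_0$ of $r=\ell^2$, some $(\ell,r)$-regular Tanner graph on $n_0$
bits has the following property. Let $H\ge1$, $K=(10J+1)H$ and $G\ge K$. Let
$Y,Y'$ be sets of bits with $|Y|\le\delta G^{-J}n_0$ and $|Y'|\le\delta n_0$.
Assume that
\begin{enumerate}
\item[(a)] all initial messages and all inputs are at least $-G$;
\item[(b)] outside $Y$, the initial messages are at least $-K-H$ and the inputs
at steps $t\le G$ are at least $-H$;
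\item[(c)] outside $Y\cup Y'$, the initial messages are at least $K-H$.
\end{enumerate}
Then all posteriors at every step $t\ge3\ln n_0$ are at least $2^t$.
\end{lemma}

The set $Y'$ will hold the blocks on which the search fails. The much smaller set
$Y$ will hold the cells in which the switching fails.

\section{Decoding Results}
\label{sec:res}
\subsection{Proof of Theorem~\ref{thm:main}}
Fix $R<R_0<I(L)$ and put $\epsilon=(R_0-R)/4$. We choose the parameters in the
following order.
\begin{enumerate}
\item Take $\ell\ge1/\epsilon$ large, and take $r,J,\delta$ from
Lemma~\ref{lem:outer}.
\item Take an inner code of rate at least $R_0$ and a schedule from
Lemma~\ref{lem:inner}, with failure probability at most $\delta/4$. This fixes
$H$ and $T$. Put $K=(10J+1)H$. Let $d$ be the number of pulses in a cell plus
$m$. It depends on neither $b$ nor $w$.
\item Put
\[
G_0=M+d(b+1)M,\qquad G=(\ell+1)^{T+1}G_0,
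\]
and $T^*=T+G$. As a function of $b$ we have $G=O(b)$. By Lemmas~\ref{lem:basic}
and~\ref{lem:off}, we can choose $b$ so that a cell has an unsound pulse or a
coin value outside $\{\pm1\}$ with probability at most $\delta G^{-J}/4$. We also
require $2(\tau+2)\rho^b\le\delta/4$.
\item Choose $w$ even and so large that a cell has at most $\epsilon w$ nodes
outside its blocks.
\end{enumerate}
Take a number of cells divisible by $r$. Put the outer code on their $n_0$
information bits, and give its checks start time $T+1$. Apply Lemma~\ref{lem:on}
to this timed graph. Choose $\eta\le\epsilon/3$ so small that, with probability
at least $1-\delta G^{-J}/4$, all checks that meet a given cell are punctual. No
parameter depends on the number of cells, so the degrees are bounded and
$n=\Theta(n_0)$.

\emph{Rate.} Let $n_1\le n$ be the total number of information and parity bits.
There are at most $(1-R_0)n_1$ inner checks, $\epsilon n_1$ outer checks, and
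$\epsilon n_1$ other checks in the cells. For large $n_1$, Lemma~\ref{lem:on}
adds at most $\epsilon n_1$ more. The total is at most $(1-R)n$.

\emph{The first $T$ iterations.} Say that a cell \emph{works} if its pulses are
sound, its coins have values $\pm1$, and all checks that meet it are punctual. In
a working cell the outer checks are silent in iterations $2,\dots,T$, and
Lemma~\ref{lem:cell} applies to the MS decoder. Let $Y$ consist of the
information bits of the cells that do not work. Let $Y'$ consist of the
information bits of those blocks in working cells that end with $s\ne\mathbf1$.
By our choices,
\[
\E|Y|\le\tfrac12\delta G^{-J}n_0,\qquad \E|Y'|\le\tfrac12\delta n_0.
\]
Whether a bit lies in $Y$ or $Y'$ depends only on the labels within a bounded
distance of it. Changing one label thus changes $|Y|$ and $|Y'|$ by at most a
constant $C_1$. McDiarmid's inequality \cite{McD} states that such a function of
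$n$ independent variables exceeds its mean by $x$ with probability at most
$\exp(-2x^2/(nC_1^2))$. So $Y$ and $Y'$ obey the size bounds of
Lemma~\ref{lem:outer}, except with exponentially small probability.

\emph{The outer code.} Take as step $t$ the messages sent to the outer checks in
iteration $T+1+t$. The input of a bit at step $t$ is its label plus the messages
from its inner checks and pulses in iteration $T+t$. By Lemma~\ref{lem:off}, this
sum has magnitude at most $G_0$ in every iteration and for all labels.

Let $g_t$ be the largest magnitude sent by an information bit in iteration $t$.
Then $g_1\le G_0$ and $g_{t+1}\le G_0+\ell g_t$, so $g_{T+1}\le G$. This gives
hypothesis (a) of Lemma~\ref{lem:outer}. In a working cell the initial messages
are given by \eqref{eq:end}, and the pulses are silent in iterations
$T+1,\dots,T+G$. This gives (b) and (c). Hence every information bit has
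\[
\Lambda^{T+t}_i\ge2^t\qquad\text{for all }t\ge3\ln n_0.
\]

\emph{The remaining bits.} Let $n$ be so large that $t\ge3\ln n_0$ implies
$t\ge G$ and $2^t>3G$. The released variables and those added by
Lemma~\ref{lem:on} have posterior $+\infty$ by then. In iteration $T+t+1$, the
information bits send at least $2^t-G$ to the inner checks and pulses. These
checks therefore send at least $2^t-G$ to the parity bits and limiters. One
iteration later, the leaves of the limiters receive at least $2^t-2G$. All these
posteriors are positive, and the theorem follows. \hfill$\blacksquare$

\subsection{Comparison with the LP Decoder}
One motivation in \cite{BRU} was the suggestion that the MS decoder and the LP
decoder of \cite{FWK} have the same decoding region. On our graphs their
thresholds are as far apart as possible.

\begin{corollary}
For every $p_0>0$, the graphs of Corollary~\ref{cor:cap}(a) can be chosen so that
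LP decoding fails with probability tending to one on every BSC with crossover
probability $p_0\le p'<1/2$.
\end{corollary}
\begin{IEEEproof}
We use the argument of \cite{VK}. Call the information and parity bits
\emph{data bits}, and take an integer $d_0>\max(2,1/p_0)$. We may choose $r$, $w$
and all $|E_a|$ to be at least $d_0$. Every check then contains either no data
bit or at least $d_0$ of them.

Put $f_v=d_0-1$ on the data bits received in error, $f_v=1$ on the other data
bits, and $f_v=0$ elsewhere. Then $f_v\le\sum_{v'\in a\setminus v}f_{v'}$
whenever $v\in a$. So $f$ lies in the fundamental cone, and a small positive
multiple of $f$ is feasible for the LP decoder. Its cost is a positive multiple
of $n_1^{-1}\sum_vf_vL_v$, which converges in probability to $1-p'd_0<0$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:concl}
We proved that LDPC codes achieve the capacity of the BSC under the unmodified MS
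decoder, and the capacity of every BMS channel when the decoder input is suitably
quantized. Any gap in these settings is a property of the family of graphs
together with the decoder, and not of the MS rule alone.

The proof relies on exact zeros, and hence on integer labels. We do not know
whether the result holds on the AWGN channel with unquantized LLRs, or for the
scaled MS decoder. The inner search is extremely slow, and we have not bounded
$D$ in terms of the gap to capacity. It would be interesting to know whether
polynomial dependence is possible, whether checks of degree one can be avoided,
and whether deliberately placed short cycles can help the MS decoder at practical
lengths.

\appendix
For a set $U$ of bits, let $\Phi(U)$ be the set of bits $i$ that have more than
$64$ checks containing a member of $U\setminus\{i\}$.

\begin{lemma}\label{lem:exp}
Let $\ell\ge5$, $r=\ell^2$ and $\alpha=r^{-5}$, and let $r$ divide $n_0$. There
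is an $(\ell,r)$-regular Tanner graph on $n_0$ bits such that
$|\Phi(U)|\le|U|/8$ whenever $|U|\le\alpha n_0$.
\end{lemma}
\begin{IEEEproof}
Take as checks the classes of $\ell$ independent uniform partitions of the bits
into sets of size $r$. Fix a set of $x\le2\alpha n_0$ bits, and reveal their
$\ell x$ classes one at a time. Each is a class already seen with conditional
probability at most $xr/n_0$. The probability that some set of size $x$ meets
fewer than $(\ell-2)x$ checks is thus at most
\[
\binom{n_0}{x}\binom{\ell x}{2x}\Bigl(\frac{xr}{n_0}\Bigr)^{2x}
\le\Bigl(\frac{e^3\ell^2r^2x}{4n_0}\Bigr)^x\le\Bigl(\frac{e^3}{2r}\Bigr)^x.
\]
The sum over $x\ge1$ is less than one, so we can fix a graph with no such set. In
this graph, at most $4x$ of the edges of a set of size $x\le2\alpha n_0$ lead to
checks that meet the set more than once.

Let $U$ be nonempty with $|U|\le\alpha n_0$, and let $Q\subseteq\Phi(U)$ have
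size $\min(|U|,|\Phi(U)|)$. Applying the last bound to $U\cup Q$ gives
$64|Q|\le8|U|$. Hence $|Q|<|U|$, so $Q=\Phi(U)$, and the claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:outer}]
We use the graph of Lemma~\ref{lem:exp}. The only property of the check rule that
we need is
\begin{equation}\label{eq:min}
x\boxplus y\ge\min(x,y).
\end{equation}
This is a pointwise form of the Bhattacharyya bound in the appendix of
\cite{BRU}. Put
\begin{gather*}
J=\lceil\log_2(4\ell r)\rceil,\qquad u=2^{1/J},\\
\kappa=\ell/u+129,\qquad \delta=\tfrac12\alpha(22J)^{-J}.
\end{gather*}
Since $1/u\le1-\frac1{2J}$ and $J=O(\log\ell)$, we have
$2\le\kappa\le(\ell-1)(1-\frac1{3J})$ for large $\ell$. Define
\[
B_t=H\kappa^t,\qquad A_0=10JH,\qquad A_{t+1}=(\ell-1)A_t-\ell B_t.
\]
Summing a geometric series gives
\begin{equation}\label{eq:AB}
\frac{A_t}{(\ell-1)^t}\ge4JH,\qquad\frac{B_t}{(\ell-1)^t}\le He^{-t/(3J)}.
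\end{equation}
Let $U^t_j$ be the set of bits that at step $t$ have an outgoing message, or for
$t\ge1$ a posterior, below $A_t-B_tu^j$. We claim that
\begin{equation}\label{eq:claim}
|U^t_j|\le\alpha n_02^{-j}\qquad\text{for all }t,j\ge0.
\end{equation}
Since $2^j=(u^j)^J$, the choice of $\delta$ gives
\begin{equation}\label{eq:Y}
|Y|\le\tfrac12\alpha n_02^{-j}\qquad\text{whenever }u^j<2G.
\end{equation}

Let $t=0$, and note that $A_0=K-H$. If $u^j\ge2G$, then $U^0_j$ is empty by (a).
If $22J\le u^j<2G$, then $A_0-Hu^j\le-K-H$, so $U^0_j\subseteq Y$ by (b), and
\eqref{eq:Y} applies. If $u^j<22J$, then $U^0_j\subseteq Y\cup Y'$ by (c), and
this set has size at most $2\delta n_0\le\alpha n_02^{-j}$.

Assume \eqref{eq:claim} at step $t$. Fix $j$ and put $j'=\max(j-1,0)$. We discard
three sets of bits.
\begin{itemize}
\item The set $\Phi(U^t_{j'})$. By Lemma~\ref{lem:exp} it has size at most
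$\frac14\alpha n_02^{-j}$.
\item The bits that share a check with a member of $U^t_{j+J}$. There are at most
$\ell r\alpha n_02^{-j-J}\le\frac14\alpha n_02^{-j}$ of them.
\item The bits whose input at step $t+1$ is below $-B_tu^j$. By (a) there are
none unless $B_tu^j<G$. In that case $t+1\le2^t<G$ and $u^j<G$. These bits then
lie in $Y$ by (b), and \eqref{eq:Y} applies.
\end{itemize}
At most $\alpha n_02^{-j}$ bits are discarded. Consider any other bit. By
\eqref{eq:min}, all its incoming messages are at least $A_t-2B_tu^j$, and all but
$64$ of them are at least $A_t-B_tu^{j'}$. We have $A_t\ge0$ and
$u^{j'}\le1+u^{j-1}$. Its outgoing messages and its posterior are therefore at
least
\[
(\ell-1)A_t-\ell B_tu^{j'}-129B_tu^j\ge A_{t+1}-B_{t+1}u^j.
\]
This proves \eqref{eq:claim}.

Finally take $j=\lceil\log_2n_0\rceil$. Then $U^t_j$ is empty and
$u^j\le2n_0^{1/J}$. By \eqref{eq:AB}, for $t\ge3\ln n_0$ all posteriors are at
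least $(4JH-2H)(\ell-1)^t\ge2^t$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Wiberg} N.~Wiberg, ``Codes and decoding on general graphs,'' Ph.D.
thesis, Link\"oping University, 1996.
\bibitem{Ana} A.~Anastasopoulos, ``A comparison between the sum-product and the
min-sum iterative detection algorithms based on density evolution,'' in
\emph{Proc. IEEE Globecom}, 2001.
\bibitem{Chen} J.~Chen and M.~Fossorier, ``Density evolution for two improved
BP-based decoding algorithms of LDPC codes,'' \emph{IEEE Commun. Lett.}, 2002.
\bibitem{BRU} K.~Bhattad, V.~Rathi, and R.~Urbanke, ``Degree optimization and
stability condition for the min-sum decoder,'' arXiv preprint, May 2007.
\bibitem{CTS} N.~Chisnevski, I.~Tal, and S.~Shamai, ``An analytical study of the
min-sum approximation for polar codes,'' arXiv:2501.13092.
\bibitem{KRU} S.~Kudekar, T.~Richardson, and R.~Urbanke, ``Spatially coupled
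ensembles universally achieve capacity under belief propagation,''
arXiv:1201.2999.
\bibitem{KU} S.~Kudekar and R.~Urbanke, ``Degree scaling near capacity for
uncoupled LDPC ensembles under belief propagation,'' arXiv:2612.39978.
\bibitem{Forney} G.~D. Forney, \emph{Concatenated Codes}. MIT Press, 1966.
\bibitem{Raptor} A.~Shokrollahi, ``Raptor codes,'' \emph{IEEE Trans. Inf.
Theory}, 2006.
\bibitem{Sourlas} N.~Sourlas, ``Spin-glass models as error-correcting codes,''
\emph{Nature}, 1989.
\bibitem{Metropolis} N.~Metropolis, A.~Rosenbluth, M.~Rosenbluth, A.~Teller, and
E.~Teller, ``Equation of state calculations by fast computing machines,''
\emph{J. Chem. Phys.}, 1953.
\bibitem{Orponen} P.~Orponen, ``The computational power of discrete Hopfield nets
with hidden units,'' \emph{Neural Computation}, 1996.
\bibitem{SS} M.~Sipser and D.~Spielman, ``Expander codes,'' \emph{IEEE Trans.
Inf. Theory}, 1996.
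\bibitem{BM} D.~Burshtein and G.~Miller, ``Expander graph arguments for
message-passing algorithms,'' \emph{IEEE Trans. Inf. Theory}, 2001.
\bibitem{MCT} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}.
Cambridge University Press, 2008.
\bibitem{KS} G.~Kaplan and S.~Shamai, ``Information rates and error exponents of
compound channels with application to antipodal signaling in a fading
environment,'' \emph{AE\"U}, 1993.
\bibitem{McD} C.~McDiarmid, ``On the method of bounded differences,'' in
\emph{Surveys in Combinatorics}, 1989.
\bibitem{FWK} J.~Feldman, M.~Wainwright, and D.~Karger, ``Using linear
programming to decode binary linear codes,'' \emph{IEEE Trans. Inf. Theory},
2005.
\bibitem{VK} P.~Vontobel and R.~Koetter, ``Bounds on the threshold of linear
programming decoding,'' arXiv:cs/0602087.
\end{thebibliography}
\end{document}
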